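Claude

*Autonomous unpublished manuscript*

UDC 517.9

# On the growth and damping of a control system with time-proportional delay on a randomly branching temporal tree

**Abstract.** We study the scalar pantograph equation $y'(t)+by(t)+cy(t/q)=u(t)$, $q>1$, whose coefficients are switched between finitely many scenarios $(b_j,c_j)$ by an irreducible continuous-time Markov chain. We assume that $b_j>0$, $c_j\ne0$, the ratios $c_j/b_j$ are not all equal, and $y(0)\neq0$. For $u=0$, the moment $\mathsf E|y(t)|^p$ of every order $p>0$ is asymptotic to $t^{\Lambda(p)}$ times a positive periodic function of $\ln t$, where $\Lambda$ is strictly convex. Almost surely, the upper power exponent of the trajectory equals $\inf_{p>0}(1+\Lambda(p))/p$. We also find the Hausdorff dimension spectrum of the growth rates along the sequences $q^nt$. The least expected energy of damping by time $T$ has order $T^{1+\Lambda(2)}$, $1/\ln T$ or $1$ according as $\Lambda(2)$ is less than, equal to or greater than $-1$.

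**Keywords:** pantograph equation, temporal graph, Markovian switching, products of random operators, intermittency, Hausdorff dimension, optimal control.

## 1. Introduction

The damping problem for systems with aftereffect goes back to N.N. Krasovskii [1]. A.L. Skubachevskii [2] solved it for neutral equations with constant delay, and L.E. Rossovskii [3] for the pantograph equation. S.A. Buterin [4] introduced temporal graphs and observed that a system on a temporal tree can be read as an equation with random coefficients. A.P. Lednov [5, 6] proved unique solvability of the damping problem for the pantograph equation on a star and on a finite tree.

On a finite tree the scenario eventually stops changing. We ask what happens when the branching continues indefinitely: how fast does the free system grow or decay, and what does it cost to damp it? For a single scenario,
$$y'(t)+by(t)+cy(q^{-1}t)=0,\quad t>0,\qquad q>1,\tag{1}$$
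the free motion is described by a theorem of T. Kato and J.B. McLeod.

**Theorem 1** ([7]). *Let $b>0$, $c\neq0$ and $y(0)\ne0$. Then the solution of (1) satisfies $|y(t)|=t^{\gamma}(g(\log_qt)+o(1))$ as $t\to\infty$, where $\gamma=\log_q|c/b|$ and $g\not\equiv0$ is continuous and $1$-periodic.*

For random pantograph equations, the known results are mainly upper estimates. J.A.D. Appleby and E. Buckwar [8] considered multiplicative white noise. They obtained bounds $\mathsf E|y(t)|^p\le Ct^\alpha$ for $p=1,2$ and deduced the bound $(1+\alpha)/p$ for the almost sure exponent. Their first moment bound is sharp in a case with positive solutions, where the mean solves (1). For Markovian switching, W. Mao, L. Hu and X. Mao [9, 10] gave sufficient conditions for polynomial and more general decay. To our knowledge, neither the exact almost sure exponent nor the moment exponents of general order have been found for such equations.

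We find them when $(b,c)$ is switched by a finite irreducible Markov chain. We assume that every scenario satisfies the conditions of Theorem 1 and that the ratios $c_j/b_j$ are not all equal. The signs of $c_j$ and the switching rates are arbitrary. We construct a strictly convex function $\Lambda$ and positive periodic functions $g_p$ such that
$$\mathsf E|y(t)|^p=t^{\Lambda(p)}\big(g_p(\log_qt)+o(1)\big),\quad p>0,\tag{2}$$
$$\limsup_{t\to\infty}\frac{\ln|y(t)|}{\ln t}=\inf_{p>0}\frac{1+\Lambda(p)}p\quad\text{almost surely}.\tag{3}$$
Thus the single exponent of Theorem 1 splits into a continuum of exponents. We compute the Hausdorff dimensions of the corresponding sets of times, and the exact order of the least expected energy of damping. The function $\Lambda$ is the moment Lyapunov exponent of a product of explicit independent integral operators. We do not have a closed formula for it in general.

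The reason for (3) is that a unit interval near $t$ influences about $q$ unit intervals near $qt$, where the coefficients are almost independent of the earlier ones. The right-hand side of (3) has the form of the Hammersley–Kingman–Biggins speed of a branching random walk [11], and the dimension spectrum has the form familiar from multiplicative cascades [12]. Here, however, the multipliers are operators, neighbouring branches interact, and cancellations occur.

We adapt several known methods. Homogeneous eigenfunctions and the associated change of measure come from the theory of random matrices [13, 14]. Making a product nearly of rank one by adding a bounded number of factors is in the spirit of [15]. The combination of Cramér's theorem with percolation on a tree follows [16].

The next section states the problem. In the third section we reduce it to a product of random operators. The fourth section proves (2), and the fifth proves (3) and the dimension formula. The last section treats the energy of damping.

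## 2. Statement of the problem on a temporal tree

Let scenarios $(b_j,c_j)$, $j=\overline{1,m}$, be given. An edge carrying scenario $i$ has an exponentially distributed length with parameter $a_i>0$. At its end the process branches as on a star graph, and scenario $j\ne i$ occurs with probability $\alpha_{ij}$. The number $\xi(t)$ of the current scenario is then a right-continuous Markov chain. We assume it to be irreducible, with an arbitrary initial distribution. Denote its stationary distribution by $\pi$ and its natural filtration by $\mathcal F_t$, and put $\mathsf E_t=\mathsf E(\,\cdot\,|\mathcal F_t)$.

With time measured from the root, the control system with global delay is
$$\ell y(t):=y'(t)+b_{\xi(t)}y(t)+c_{\xi(t)}y(q^{-1}t)=u(t),\quad t>0,\qquad y(0)=y_0.\tag{4}$$
Throughout the paper we assume that
$$q>1,\quad y_0\ne0,\quad b_j>0,\quad c_j\neq0,\quad\text{the numbers } r_j:=-c_j/b_j\text{ are not all equal}.\tag{5}$$
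A control may use only the part of the tree already traversed, so it must be progressively measurable. The least expected energy of damping by time $T$ is
$$\mathcal J_T=\inf\Big\{\mathsf E\int_0^Tu^2(t)\,dt:\ \text{the solution of (4) vanishes on }[q^{-1}T,T]\text{ almost surely}\Big\}.\tag{6}$$

**Example 1.** Replace $\xi$ by a process that starts in scenario $1$ and switches only once, at a fixed time $T_1$, to scenario $j$ with probability $\alpha_j$. Then (4), (6) becomes the problem of [5] on a star with outgoing edges of length $T-T_1$.

From now on $y$ denotes the free trajectory, that is, the solution of (4) with $u=0$. Before the first switch it is given by an everywhere convergent power series. By the method of steps, every bounded interval splits into finitely many pieces on each of which $y$ is the restriction of an entire function.

The letters $C$ and $\vartheta$ denote positive constants that may change from line to line. We shall use the following mixing property. Take finitely many disjoint intervals to the right of $T$, and let $s_1,s_2,\dots$ be the successive gaps, the first being measured from $T$. Given $\mathcal F_T$, the joint law of the restrictions of $\xi$ to these intervals has density
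$$\prod_k\big(1+O(e^{-\vartheta s_k})\big)\tag{7}$$
with respect to the product of their stationary laws. Indeed, each gap contributes a factor $p_{ij}(s_k)/\pi_j$, where $p_{ij}$ is the transition function.

## 3. Reduction to a product of random operators

Put $\eta=\frac12\min b_j$ and $\theta=\eta(1-q^{-1})$. Let $X$ be the separable Banach space of continuous real functions on $(-\infty,0]$ such that $e^{\eta x}f(x)\to0$ as $x\to-\infty$. Its norm and an auxiliary stronger norm, defined on locally Lipschitz functions, are
$$\|f\|=\sup e^{\eta x}|f(x)|,\qquad \|f\|_1=\operatorname{ess\,sup}e^{\eta x/q}\max\{|f(x)|,|f'(x)|\}.$$
By the Arzelà–Ascoli theorem, the sets $\{\|f\|_1\le R\}$ are compact in $X$. The function identically equal to one is denoted by $\mathbf 1$.

Let $\Omega$ be the set of piecewise constant paths $\omega:(-\infty,0]\to\{1,\dots,m\}$. We equip it with the law of the stationary chain and the distance
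$$\operatorname{dist}(\omega,\omega')=\int_{\{\omega\ne\omega'\}}e^{\theta x}dx.$$
Every nonempty open subset of $\Omega$ has positive probability, since a forbidden jump can be replaced by a short succession of allowed ones. We call this the *support property*. Define
$$(K_\omega f)(x)=-\int_{-\infty}^x\exp\Big(-\int_s^xb_{\omega(v)}dv\Big)c_{\omega(s)}f(s/q)\,ds.\tag{8}$$
The function $g=K_\omega f$ satisfies
$$g'(x)+b_{\omega(x)}g(x)+c_{\omega(x)}f(x/q)=0.\tag{9}$$
We write $K_1$ for the operator with $\omega\equiv1$.

For $t\ge1$ and $f\in X$, take $f(\cdot-t)$ on $(-\infty,t]$ and continue it to $[t,qt]$ as a solution $w$ of $\ell w=0$. Put $K^tf=w(qt+\cdot)$. The operator $K^t$ depends only on $\xi|_{[t,qt]}$. Set $y=y_0$ for negative times and $Y_t=y(t+\cdot)\in X$. Then
$$Y_{qt}=K^tY_t.$$

**Lemma 1.** *There are constants $C_0$, $C_1$ such that*
$$\|K_\omega f\|_1\le C_0\|f\|,\qquad\|K_\omega-K_{\omega'}\|\le C_0\operatorname{dist}(\omega,\omega').\tag{10}$$
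*If $0\le D\le(q-1)t$ and $\omega=\xi(qt+\cdot)$ on $[-D,0]$, then*
$$\|K^t-K_\omega\|\le C_1e^{-\theta D}.\tag{11}$$

*Proof.* Let $\|f\|=1$. Since $b_j\ge2\eta$, formula (8) gives $|K_\omega f(x)|\le Ce^{-\eta x/q}$, and (9) gives the same bound for the derivative. For $w=K_\omega f-K_{\omega'}f$, the expression $w'+b_{\omega'}w$ vanishes where $\omega=\omega'$ and is bounded by $Ce^{-\eta x/q}$ elsewhere. Integration gives the second estimate in (10).

Let $g=K^tf$ and $R=(q-1)t$. For $x\le-R$ we have $|g(x)|\le e^{-\eta(x+R)}$. On $[-R,0]$ the function $g$ solves (9) for the path $\xi(qt+\cdot)$, so $|g(x)|\le Ce^{-\eta x/q}$ there. Hence $w=g-K_\omega f$ satisfies $e^{\eta x}|w(x)|\le Ce^{-\theta D}$ for $x\le-D$. On $[-D,0]$ we have $w'=-b_\omega w$, so $e^{\eta x}|w(x)|$ does not increase. ∎

Next we use the probabilistic representation of the equation with constant coefficients (cf. [17]). Let $\tau_k$ be independent exponential variables with parameter $b_1$, and put
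$$\zeta=\sum_{k\ge1}q^{-k}\tau_k,\qquad\nu(f)=\mathsf Ef(-\zeta),\qquad\Pi f=\nu(f)\mathbf 1.$$
We have $\mathsf Ee^{2\eta\zeta}<\infty$, so $\nu\in X^*$. Also $\mathsf P(\zeta<\varepsilon)>0$ for every $\varepsilon>0$.

**Lemma 2.** *We have $\nu(K_1f)=r_1\nu(f)$ and $\|r_1^{-n}K_1^n-\Pi\|\to0$.*

*Proof.* By (8), $K_1f(x)=r_1\mathsf Ef((x-\tau_0)/q)$. The first assertion follows because $(\zeta+\tau_0)/q$ has the law of $\zeta$. Further, $r_1^{-n}K_1^nf(x)=\mathsf Ef(q^{-n}x-\zeta_n)$, where $\zeta_n$ is the $n$th partial sum of $\zeta$, and
$$e^{\eta x}|f(q^{-n}x-\zeta_n)-f(-\zeta)|\le(q^{-n}|x|+\zeta-\zeta_n)e^{\theta x+\eta\zeta}\|f\|_1.$$
So the convergence is uniform on $\{\|f\|_1\le C_0\}$. It remains to replace $f$ by $K_1f$ and use (10). ∎

The next lemma is an irreducibility statement. It uses the last condition in (5).

**Lemma 3.** *(a) For each $f\neq0$ there is a finite product $M$ of operators $K_\omega$ with $\nu(Mf)\ne0$.*

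*(b) The functions $K_\omega\mathbf 1$, $\omega\in\Omega$, span a dense subspace of $X$.*

*Proof.* Fix $j$ with $r_j\ne r_1$, and put
$$h_f(x)=(b_j-b_1)K_1f(x)+(c_j-c_1)f(x/q).$$
Let $s<0$, and let $\omega$ equal $j$ on $[s,s+\varepsilon)$ and $1$ elsewhere. By (9), as $\varepsilon\to0$, the functions $\varepsilon^{-1}(K_\omega f-K_1f)$ converge pointwise and boundedly to $-h_f(s)e^{-b_1(x-s)}1_{x>s}$. Every $\mu\in X^*$ is a finite measure. Therefore, if $\mu(K_\omega f)=0$ for all $\omega$, then
$$h_f(s)\int_{(s,0]}e^{-b_1x}\mu(dx)=0,\quad s<0.\tag{12}$$
For $f=\mathbf 1$ we have $h_f=b_j(r_1-r_j)\ne0$, so (12) forces $\mu=0$. This proves (b).

The functions $f$ with $\nu(Mf)=0$ for all products $M$ form a subspace $\mathcal N$ invariant under all $K_\omega$. Suppose that $\mathcal N\ne\{0\}$. For $\mu=\nu$ the integral in (12) is positive, so $h_f=0$ for all $f\in\mathcal N$. The coefficients in $h_f$ are not both zero and $K_1$ is injective, so both are nonzero.

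Thus $K_1f=\varkappa f(\cdot/q)$ on $\mathcal N$, where $\varkappa\ne0$ and $b_1\varkappa+c_1=b_j\varkappa+c_j$. This common value is nonzero because $r_1\ne r_j$. By (9),
$$\varkappa f'+q(b_1\varkappa+c_1)f=0.$$
Hence $\mathcal N$ is spanned by one function $e^{ax}$ with $a\ne0$. But then $K_1e^{ax}=\varkappa e^{ax/q}\notin\mathcal N$, a contradiction. ∎

Let $\omega_1,\omega_2,\dots$ be independent stationary paths, and let $M_n=K_{\omega_n}\cdots K_{\omega_1}$. By submultiplicativity, for $p>0$ we can define
$$\lambda(p)=\lim_{n\to\infty}(\mathsf E\|M_n\|^p)^{1/n}=\inf_{n\ge1}(\mathsf E\|M_n\|^p)^{1/n},\qquad\Lambda(p)=\log_q\lambda(p).\tag{13}$$
The following lemma limits the cancellations that occur when the $c_j$ have different signs.

**Lemma 4.** *The function $\Lambda$ is finite and convex on $(0,\infty)$, and $\Lambda(+0)=0$.*

*Proof.* Convexity follows from Hölder's inequality, and $\lambda(p)\le C_0^p$. For a lower bound put $g_k=M_k\mathbf 1$. By stationarity, the law of $g_k(x)$ does not depend on $x$. Put $l=1/(2n^2)$, where $n\ge2$ is so large that $q^nl\ge1$.

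Suppose that $|g_k|\ge a>0$ on an interval $J$ of length $l$ determined by $\omega_1,\dots,\omega_k$. Cut $\lfloor q^nl\rfloor$ unit intervals out of $q^nJ$. Call such an interval $\Delta$ *quiet* if $\omega_{k+i}$ is constant on $q^{i-n}\Delta$ for each $i=\overline{1,n}$. This has conditional probability at least $\rho=\exp(-q\max a_j/(q-1))$.

On a quiet interval, the functions $h_i(x)=g_{k+i}(q^{i-n}x)$ satisfy
$$(e^{\beta_ix}h_i)'=\delta_ie^{\beta_ix}h_{i-1},\quad i=\overline{1,n},$$
where the constants $\beta_i$ and $\delta_i\ne0$ belong to a finite set depending only on $n$ and the coefficients. By Rolle's theorem, $h_i$ has at most $i$ zeros in $\Delta$. So there is an open subinterval of length $n^{-2}$ on which no $h_i$ vanishes. On it each $|e^{\beta_ix}h_i|$ is monotone.

Shorten this subinterval by $1/(4n^3)$ at both ends, $n$ times in succession. At the $i$th step, integration turns the lower bound for $|h_{i-1}|$ into one for $|h_i|$. We obtain an interval of length $l$ on which $|g_{k+n}|\ge\varepsilon_na$, with a nonrandom $\varepsilon_n>0$.

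Start from $g_0=\mathbf 1$ and $J=[-l,0]$, and repeat the construction $k$ times. The expected number of disjoint intervals obtained in $q^{kn}J$ is at least $(\rho q^nl/2)^k$. Hence
$$\mathsf P(|g_{kn}(0)|\ge\varepsilon_n^k)\ge(\rho l/2)^k,\qquad\lambda(p)^n\ge\varepsilon_n^p\rho/(4n^2).$$
So $\lambda(p)>0$. Letting $p\to0$ and then $n\to\infty$ gives $\lambda(+0)=1$. ∎

## 4. Asymptotics of the moments

Fix $p>0$, and write $\lambda=\lambda(p)$ and $\kappa=\min\{p,1\}$. Let $\mathcal H$ consist of the functions $\varphi:X\to\mathbb R$ such that, for some $L$,
$$\varphi(af)=|a|^p\varphi(f),\qquad|\varphi(f)-\varphi(g)|\le L\|f-g\|^\kappa(\|f\|+\|g\|)^{p-\kappa}.\tag{14}$$
The operator $P\varphi(f)=\lambda^{-1}\mathsf E\varphi(K_\omega f)$ acts in $\mathcal H$.

**Lemma 5.** *There is $V=V_p\in\mathcal H$ such that $PV=V$, the function $V^{\kappa/p}$ is subadditive, and $0<V(f)\le\|f\|^p$ for $f\ne0$. Moreover,*
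$$P\|\cdot\|^p\le\tfrac12\|\cdot\|^p+C_2V,\qquad\mathsf E\|M_n\|^p\le C\lambda^n.\tag{15}$$

*Proof.* Put $A_n=\mathsf E\|M_n\|^p$. For $\beta>\lambda$ let
$$S(\beta)=\sum_{n\ge0}\beta^{-n}A_n,\qquad V^{(\beta)}(f)=\frac1{S(\beta)}\sum_{n\ge0}\beta^{-n}\mathsf E\|M_nf\|^p.$$
Since $A_n\ge\lambda^n$, we have $S(\beta)\to\infty$ as $\beta\downarrow\lambda$. The functions $V^{(\beta)}$ satisfy (14) with a common $L$, so they converge pointwise to some $V\in\mathcal H$ along a sequence $\beta\downarrow\lambda$. The identity
$$\lambda PV^{(\beta)}=\beta\big(V^{(\beta)}-\|\cdot\|^p/S(\beta)\big)$$
gives $PV=V$. Subadditivity and the upper bound pass to the limit.

Let $(2\varepsilon)^p=\lambda/2$, and let $\{g_i\}$ be a finite $\varepsilon$-net of the set $\{\|g\|_1\le C_0\}$. By (10),
$$A_{n+1}\le\frac\lambda2A_n+2^p\sum_i\mathsf E\|M_ng_i\|^p.\tag{16}$$
Multiply by $\beta^{-n}/S(\beta)$, sum, and pass to the limit. We get $2^p\sum V(g_i)\ge\lambda/2$, so $V\not\equiv0$.

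The set $\{V=0\}$ is a closed subspace. It is invariant under every $K_\omega$, by $PV=V$ and the support property. If it contained a nonzero function, it would contain $\mathbf 1$ by Lemmas 2 and 3(a), and it would equal $X$ by Lemma 3(b). Thus $V(f)>0$ for $f\ne0$.

In particular, $V$ is bounded away from zero on the compact set $\{\|g\|_1\le C_0,\ \|g\|^p\ge\lambda/2\}$. Hence $\|K_\omega f\|^p\le\lambda/2+C_2V(K_\omega f)$ for $\|f\|=1$, which gives the first estimate in (15). By iteration,
$$P^n\|\cdot\|^p\le2^{-n}\|\cdot\|^p+2C_2V.\tag{17}$$
The second estimate in (15) follows from (16) and (17). ∎

**Lemma 6.** *For each $\varphi\in\mathcal H$ there is a number $\langle\varphi\rangle$ such that $P^n\varphi\to\langle\varphi\rangle V$ uniformly on the unit ball of $X$. If $\varphi\ge0$ and $\varphi(\mathbf 1)>0$, then $\langle\varphi\rangle>0$.*

*Proof.* Consider the Markov chain $F_{n+1}=K_\omega F_n$ on $X\setminus\{0\}$, where $\omega$ is drawn with density $V(K_\omega F_n)/(\lambda V(F_n))$ with respect to the stationary law. If $F_0=f$, the mean of $(\varphi/V)(F_n)$ equals $P^n\varphi(f)/V(f)$. Put
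$$\Sigma_R=\{h\ne0:\|h\|_1\le R\|h\|\},\qquad O_\varepsilon=\{a(\mathbf 1+g):a\ne0,\ \|g\|<\varepsilon\},\quad0<\varepsilon<1.$$
We need two properties of this chain.

(i) *For fixed $F_0=f$, the means of $(\|F_n\|_1/\|F_n\|)^p$, $n\ge1$, are bounded.* Indeed, they do not exceed $\lambda^{-n}\mathsf E\|M_nf\|_1^p/V(f)$, and (10), (15) apply.

(ii) *For all $R$ and $\varepsilon$ there is $k$ such that the probability of $F_k\in O_\varepsilon$ is bounded away from zero for $F_0\in\Sigma_R$.* To see this, take a unit vector $h\in\Sigma_R$ and a product $M$ with $\nu(Mh)\ne0$. By Lemma 2, $K_1^lMh'\in O_\varepsilon$ for all $h'$ near $h$ and all large $l$. The unit vectors of $\Sigma_R$ form a compact set, so one total length $k$ serves them all. By the support property, $\mathsf E[V(M_kh);M_kh\in O_\varepsilon]$ is positive on this set. It is also lower semicontinuous in $h$, which proves (ii).

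By (15), the functions $P^n\varphi$ satisfy (14) with a common $L$. Choose $n_i\to\infty$ so that $P^{n_i-l}\varphi\to\psi_l$ pointwise for every $l\ge0$. Then $\psi_l=P\psi_{l+1}$, and $|\psi_l|\le CV$ by (17). So $(\psi_n/V)(F_n)$ is a bounded martingale.

Run two independent chains from arbitrary nonzero $f$ and $g$. By (i) and Fatou's lemma, almost surely there is $R$ such that both chains are in $\Sigma_R$ simultaneously infinitely often. By (ii) and Lévy's zero–one law, almost surely both are in $O_\varepsilon$ at some common time. The functions $\psi_n/V$ are homogeneous of degree zero and equicontinuous at $\mathbf 1$. Stopping at the first such time and letting $\varepsilon\to0$, we get $(\psi_0/V)(f)=(\psi_0/V)(g)$. Thus $\psi_0=\langle\varphi\rangle V$ for some number $\langle\varphi\rangle$.

The convergence $P^{n_i}\varphi\to\psi_0$ is uniform on compact sets. By (10), $P^{n_i+1}\varphi\to\psi_0$ uniformly on the unit ball. By (15), the powers of $P$ are uniformly bounded for the supremum norm on this ball. Since $P\psi_0=\psi_0$, the whole sequence converges.

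Finally, by (i) and (ii), the probability of $F_n\in O_\varepsilon$ is bounded away from zero for large $n$. If $\varphi(\mathbf 1)>0$ and $\varepsilon$ is small, then $\varphi/V$ has a positive lower bound on $O_\varepsilon$. This proves the last assertion. ∎

**Lemma 7.** *The function $\Lambda$ is strictly convex.*

*Proof.* Suppose that $\Lambda$ is affine on $[p-h,p+h]\subset(0,\infty)$, and put $U=(V_{p-h}V_{p+h})^{1/2}$. By the Cauchy–Schwarz inequality, $W:=U-PU\ge0$. The function $W$ is continuous and homogeneous of degree $p$, and $\sum_nP^nW(\mathbf 1)\le U(\mathbf 1)$.

If $W(\mathbf 1)>0$, then for small $\varepsilon$ the function $W$ dominates a positive multiple of $(\varepsilon|\nu(f)|-\|f-\Pi f\|)_+^p\in\mathcal H$. The series would then diverge by Lemma 6. So $W(\mathbf 1)=0$. Equality in the Cauchy–Schwarz inequality and the support property give
$$V_{p+h}(K_\omega\mathbf 1)=CV_{p-h}(K_\omega\mathbf 1)\quad\text{for all }\omega.$$

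Let $r$ lie strictly between $\min r_j$ and $\max r_j$. Choose a periodic $\omega$ for which $c_\omega+rb_\omega$ has mean zero. We have
$$K_\omega\mathbf 1(x)-r=-\int_{-\infty}^x\exp\Big(-\int_s^xb_\omega\Big)(c_{\omega(s)}+rb_{\omega(s)})\,ds.$$
Integration by parts shows that this tends to zero uniformly as the period is scaled down to zero. Hence $V_{p+h}(r\mathbf 1)=CV_{p-h}(r\mathbf 1)$. So $|r|^{2h}$ is the same for all such $r\ne0$, which is impossible. ∎

We return to equation (4). For $\varphi\in\mathcal H$, $t\ge1$ and $\mathcal F_t$-measurable $f$,
$$|\lambda^{-1}\mathsf E_t\varphi(K^tf)-P\varphi(f)|\le C_\varphi e^{-\vartheta t}\|f\|^p.\tag{18}$$
Indeed, take $D=(q-1)t/2$. By Lemma 1, both operators can be replaced, with error $O(e^{-\theta D})$, by operators (8) whose paths are set equal to $1$ on $(-\infty,-D)$. Then (7) compares the laws of the two paths on $[-D,0]$.

Put $M_n^t=K^{q^{n-1}t}\cdots K^{qt}K^t$.

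**Lemma 8.** *For $t\ge1$ and $\mathcal F_t$-measurable $f$,*
$$\mathsf E_t\|M_n^tf\|^p\le C\lambda^n\|f\|^p.\tag{19}$$
*The sequence $v_n=\lambda^{-n}\mathsf E_tV(M_n^tf)$ converges, and $|v_n-V(f)|\le Ce^{-\vartheta t}\|f\|^p$.*

*Proof.* Put $w_n=\lambda^{-n}\mathsf E_t\|M_n^tf\|^p$ and $\varepsilon_n=Ce^{-\vartheta q^nt}$. By (15) and (18),
$$|v_{n+1}-v_n|\le\varepsilon_nw_n,\qquad w_{n+1}\le(\tfrac12+\varepsilon_n)w_n+C_2v_n.$$
So $\max\{w_n,2C_2v_n\}$ grows at most by the factor $1+C\varepsilon_n$ at each step. All the assertions follow from $\sum\varepsilon_n\le Ce^{-\vartheta t}$. ∎

It remains to show that the particular trajectory $y$ is not exceptionally small. Put $\bar b=\max b_j$. Let $\mathcal Z$ be the set of nonzero $f\in X$ that vanish on $(-\infty,-3]$, do not change sign, and satisfy $|f|\ge e^{-3\bar b}\sup|f|$ on $[-1,0]$. Let $\sigma$ be the first time at which $r_{\xi(t)}\ne1$. By (5), it is almost surely finite.

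**Lemma 9.** *There is $\delta_0>0$ with the following property. Let $T>4$ and $T/q<T-3$, and let $\mathcal N$ be a random linear subspace of $X$ determined measurably by $\xi|_{[T,\infty)}$. Then, almost surely on $\{\sigma<T-4\}$,*
$$\mathsf P(Y_T\notin\mathcal N\mid\mathcal F_{T-4})\ge\delta_0\min_j\mathsf P(\mathcal N\cap\mathcal Z=\varnothing\mid\xi(T)=j).$$

*Proof.* Call an interval *degenerate* if $y(t)$ and $y(t/q)$ are linearly dependent on it. We first show that, almost surely, $(\sigma,\infty)$ contains no degenerate interval.

If $y$ vanished on an interval $J$, then by (4) it would vanish on all $q^{-k}J$, contrary to $y_0\neq0$. So on a degenerate interval $J$ we have $y(t)=\varkappa y(t/q)$ with $\varkappa\ne0$. Shrink $J$ so that $\xi$ is constant on $J$ and on $J/q$. By (4), $y'=ay$ on $J$ for some constant $a$. Hence $y'=qay$ on $J/q$, and (4) shows that $J/q$ is degenerate. This descent can be repeated.

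If $\sigma=0$, we reach a degenerate interval before the first switch. By analyticity, a relation $y(t)=\varkappa y(t/q)$ then holds near zero. It gives $\varkappa=1$ and $y'(0)=0$, whereas $y'(0)=b_{\xi(0)}(r_{\xi(0)}-1)y_0\ne0$.

If $\sigma>0$, then $y=y_0$ on $[0,\sigma]$, and we reach an interval in $(\sigma,q\sigma)$ on which $y$ is constant. But $y'=-b_\xi(y-r_\xi y_0)$ on $(\sigma,q\sigma)$. So $y$ is strictly monotone there up to the next switch. The holding time has a density, so at that switch $y$ almost surely differs from all $r_ky_0$. By induction, $y$ is almost surely strictly monotone between any consecutive switches in $(\sigma,q\sigma)$. This proves the claim.

Now choose $i,j$ with $\alpha_{ij}>0$ and $(b_i,c_i)\ne(b_j,c_j)$. Let $B$ be the event that $\xi(T-3)=i$ and that the only switch in $(T-3,T]$ is to $j$, at a time $s\in(T-3,T-2)$. Then $\mathsf P(B\mid\mathcal F_{T-4})\ge\delta_0>0$. Given $B$ and $\mathcal F_{T-3}$, the time $s$ has a density and is independent of $\xi|_{[T,\infty)}$.

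Fix the path up to $T-3$. Let $y^s$ be the solution with the switch at $s$, and let $y_*$ be the solution with no switch in $(T-3,T]$. Put
$$h(v)=(b_j-b_i)y_*(v)+(c_j-c_i)y_*(v/q).$$
The absence of a switch has positive conditional probability, so the claim applies to $y_*$. Being piecewise entire, $h$ almost surely has only finitely many zeros in $[T-3,T-2]$. For $s<s'$, the difference $y^{s'}-y^s$ vanishes up to $s$, and
$$y^{s'}(t)-y^s(t)=\int_s^{\min\{t,s'\}}e^{-b_j(t-v)}h(v)\,dv,\quad s\le t\le T.$$
If $h$ has no zeros in $[s,s']$, it follows that $Y_T^{s'}-Y_T^s\in\mathcal Z$. Consequently, when $\mathcal N\cap\mathcal Z=\varnothing$, the inclusion $Y_T^s\in\mathcal N$ holds for only finitely many $s$. These values have conditional probability zero. ∎

We can now prove the analogue of Theorem 1.

**Theorem 2.** *Let (5) hold. The function $\Lambda$ defined by (13) is strictly convex, and $\Lambda(+0)=0$. For every $p>0$ there is a positive continuous $1$-periodic function $g_p$ such that*
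$$\mathsf E|y(t)|^p=t^{\Lambda(p)}\big(g_p(\log_qt)+o(1)\big),\quad t\to\infty.$$

*Proof.* The properties of $\Lambda$ are Lemmas 4 and 7. For $1\le t\le q$, the norm $\|Y_t\|$ is bounded by a nonrandom constant. Hence (19) gives
$$\mathsf E\|Y_t\|^p\le Ct^{\Lambda(p)},\quad t\ge1.\tag{20}$$
By (18), the continuous function $v(t)=t^{-\Lambda(p)}\mathsf EV(Y_t)$ satisfies $|v(qt)-v(t)|\le Ce^{-\vartheta t}$. So $v(t)=G(\log_qt)+o(1)$, where $G$ is continuous and $1$-periodic.

Let $\varphi(f)=|f(0)|^p$. Applying (18) $k$ times, we obtain
$$(q^kt)^{-\Lambda(p)}\mathsf E|y(q^kt)|^p=t^{-\Lambda(p)}\mathsf EP^k\varphi(Y_t)+o(1),\quad t\to\infty.$$
Now let $k\to\infty$. Lemma 6 and (20) give the required formula with $g_p=\langle\varphi\rangle G$, where $\langle\varphi\rangle>0$.

It remains to prove that $G>0$. Put
$$V_{T,j}(f)=\lim_n\lambda^{-n}\mathsf E[V(M_n^Tf)\mid\xi(T)=j].$$
Then $T^{\Lambda(p)}G(\log_qT)=\mathsf EV_{T,\xi(T)}(Y_T)$. By subadditivity, the zero set of $V_{T,j}$ is a closed subspace.

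For unit vectors $f\in\mathcal Z$ we have $|\nu(f)|\ge e^{-3\bar b}\mathsf P(\zeta\le1)$. By Lemmas 1 and 2, for all such $f$ and all $\omega$ in a fixed neighbourhood of the constant path $1$, the functions $K_\omega f$ lie in one compact set not containing zero. Hence $V(f)=PV(f)\ge C^{-1}$. By Lemma 8, $V_{T,j}>0$ on $\mathcal Z$ for large $T$. Lemma 9 with $\mathcal N=\{V_{T,\xi(T)}=0\}$ now gives $G(\log_qT)>0$ for all large $T$. ∎

## 5. Almost sure growth

Put
$$\gamma_*=\inf_{p>0}\frac{1+\Lambda(p)}p,\qquad d(\gamma)=\inf_{p>0}\big(1+\Lambda(p)-\gamma p\big).$$
By Lemma 4, $\gamma_*$ is finite. For $\gamma<\gamma_*$, the expression $1+\Lambda(p)-\gamma p$ is at least $(\gamma_*-\gamma)p$ and tends to $1$ as $p\to0$. So $0<d\le1$ on $(-\infty,\gamma_*)$, and the concave function $d$ is continuous there. For a function $w$ defined for large times, let
$$E_\gamma(w)=\Big\{t>0:\ \limsup_{n\to\infty}\frac1n\log_q|w(q^nt)|\ge\gamma\Big\}.$$

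We first single out operators that can be multiplied without cancellation. Put $\delta=\frac13e^{-4\bar b}\mathsf P(\zeta\le1)$ and $z(M)=\nu(M\mathbf 1)$, and define
$$\mathcal U=\{f\ne0:|\nu(f)|\ge\delta\|f\|\},\qquad\mathcal R=\Big\{M:\|M-z(M)\Pi\|<\frac{\delta\,|z(M)|}{2\|\nu\|}\Big\}.$$
The set $\mathcal R$ is open and invariant under multiplication by nonzero numbers. If $M\in\mathcal R$ and $f\in\mathcal U$, then
$$\|Mf-z(M)\nu(f)\mathbf 1\|\le\frac{|z(M)\nu(f)|}{2\|\nu\|}.$$
Since $\|\nu\|\ge1$ and $\delta\le1/3$, this gives
$$Mf\in\mathcal U,\qquad\min\{|\nu(Mf)|,|Mf(0)|\}\ge\tfrac12|z(M)|\,|\nu(f)|.\tag{21}$$

**Lemma 10.** *Let $\gamma<\gamma_*$ and $0<s<d(\gamma)$. There are $n$ and $k$ such that $k$ independent copies $M^{(i)}$ of $M_n$ satisfy*
$$M^{(1)},\dots,M^{(k)}\in\mathcal R,\qquad\prod_{i=1}^k\tfrac12|z(M^{(i)})|>q^{\gamma kn}\tag{22}$$
*with probability greater than $q^{(s-1)kn}$.*

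*Proof.* Fix $p>0$. Lemma 6 with $\varphi=|\nu|^p$ gives $\mathsf E|z(M_n)|^p\ge C^{-1}\lambda(p)^n$ for large $n$. By (15), a bound of the same form holds after restriction to the event $|z(M_n)|>\varepsilon\|M_n\|$, if $\varepsilon$ is small.

Note that $\Pi M\Pi=z(M)\Pi$. Hence there is a neighbourhood of $\Pi$, depending only on $\varepsilon$, such that
$$W'MW\in\mathcal R,\qquad|z(W'MW)|\ge\tfrac12|z(M)|$$
whenever $W,W'$ lie in it and $|z(M)|>\varepsilon\|M\|$. By Lemma 2 and the support property, $r_1^{-l}M_l$ lies in this neighbourhood with positive probability for some $l$. Add $l$ independent factors on each side of $M_n$. Together with (15), this shows that the convex functions
$$L_n(p)=\frac1n\log_q\mathsf E\big[|z(M_n)/2|^p;\ M_n\in\mathcal R\big],\quad p\ge0,$$
converge to $\Lambda(p)$ for every $p>0$.

Choose $\gamma'\in(\gamma,\gamma_*)$ with $d(\gamma')>s$. We claim that
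$$\liminf_{n\to\infty}\ \inf_{p\ge0}\big(L_n(p)-\gamma'p\big)\ge d(\gamma')-1>s-1.\tag{23}$$
On compact subsets of $(0,\infty)$ the convergence is uniform. Since $\Lambda(p)-\gamma'p\to\infty$, the functions $L_n(p)-\gamma'p$ increase beyond a fixed point for large $n$. Finally, $|z(M_n)|\le\|\nu\|C_0^n$ gives $L_n'\le C$, so $L_n(p)\ge L_n(p_0)-Cp_0$ on $[0,p_0]$. Letting $p_0\to0$ proves (23).

Cramér's theorem [18, Section 2.2] states that, for bounded independent identically distributed variables $Z_i$ and every real $a$,
$$\frac1k\log_q\mathsf P(Z_1+\dots+Z_k\ge ka)\to\inf_{p\ge0}\big(\log_q\mathsf Eq^{pZ_1}-ap\big).$$
Fix a large $n$ and apply it to $\log_q|z(M_n)/2|$ conditioned on $M_n\in\mathcal R$, with $a=\gamma'n$. By (23), the lemma holds for large $k$. ∎

For $f\in X$, let $y_f$ equal $f(\cdot-T)$ up to time $T$ and solve $\ell y_f=0$ afterwards. We write $\dim$ for Hausdorff dimension.

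Recall Frostman's criterion [19, Chapter 4]: the dimension of a Borel set is the supremum of those $s$ for which it carries a probability measure with finite energy
$$I_s(\mu)=\iint|t-t'|^{-s}\mu(dt)\mu(dt').$$
In particular, the events $\{\dim E_\gamma>s\}$ are projections of Borel sets. The events involving dimension below are therefore measurable for the completed probability.

**Lemma 11.** *Let $\gamma<\gamma_*$ and $0<s'<d(\gamma)$. There is $\delta_1>0$ such that, for all large $T$ and all $j$, with conditional probability at least $\delta_1$ given $\xi(T)=j$, we have $\dim E_\gamma(y_f)\ge s'$ for every $f\in\mathcal Z$.*

*Proof.* Take $s\in(s',d(\gamma))$ and $n,k$ from Lemma 10, and put $N=kn$. Let $\mathcal G$ be the open set of $N$-tuples of operators whose $k$ consecutive products of length $n$ satisfy (22).

For a path $\omega$, let $\omega^D$ agree with $\omega$ on $[-D,0]$ and equal $1$ elsewhere. Call $N$ paths *good* if the tuple $(K_{\omega_i^D})$ is at distance greater than $C_1e^{-\theta D}$ from the complement of $\mathcal G$, in the maximum norm. This depends only on the restrictions to $[-D,0]$. By (10) and Fatou's lemma, we can fix $D\ge1$ so that independent stationary paths are good with probability $\rho>q^{(s-1)N}$.

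For $t\in J=[T,T+1]$ and $l\ge0$, let $B_l(t)$ be the event that the paths $\xi(q^{lN+i}t+\cdot)$, $i=\overline{1,N}$, are good. Put
$$\chi_L(t)=\rho^{-L}\prod_{l<L}1_{B_l(t)},\qquad\mu_L(dt)=\chi_L(t)\,dt\quad\text{on }J.$$
All expectations in this proof are conditional on $\xi(T)=j$. For large $T$, the intervals $[q^it-D,q^it]$, $i\ge1$, lie to the right of $T$ with gaps at least $q^iT/C$. So (7) gives $\mathsf E\chi_L(t)\ge1/2$.

For $t\ne t'$, let $l_0$ be the least integer with $q^{l_0N}|t-t'|\ge2D$. Discard the conditions $B_l(t')$ with $l<l_0$. The remaining intervals are disjoint. Those with different indices $i$ are separated as above, and two with the same index are at distance at least $q^{i-l_0N}D$. Hence the product (7) is bounded, and
$$\mathsf E\chi_L(t)\chi_L(t')\le C\rho^{-l_0}\le C|t-t'|^{s-1}.$$
Therefore $\mathsf E\mu_L(J)^2\le\mathsf EI_{s'}(\mu_L)\le C$, uniformly in $L$ and $T$.

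By the Paley–Zygmund and Markov inequalities, there are $\delta_1>0$ and $C_3$ such that the event
$$\{\mu_L(J)\ge1/4,\ I_{s'}(\mu_L)\le C_3\}$$
has probability at least $\delta_1$ for each $L$. With probability at least $\delta_1$, it then occurs for infinitely many $L$. In that case a weak limit of the corresponding measures is nonzero and has finite $s'$-energy. Its support $F$ has dimension at least $s'$ and lies in the closure of each of the decreasing sets $\{\chi_L>0\}$.

Let $f\in\mathcal Z$. For large $T$ the delayed term in $\ell y_f$ vanishes on $J$, so $y_f'=-b_\xi y_f$ there. Hence, for all $t\in J$,
$$y_f(t+\cdot)\in\mathcal U,\qquad|\nu(y_f(t+\cdot))|\ge\delta\sup|f|.$$
On $B_l(t)$, the tuple $(K^{q^{lN+i-1}t})_{i=1}^N$ belongs to $\mathcal G$ by (11). So if $L\ge1$ and $\chi_L(t)>0$, then (21) and (22) give
$$|y_f(q^{LN}t)|\ge\delta\,q^{\gamma LN}\sup|f|.$$
By continuity this holds on $F$ for all $L\ge1$. Thus $F\subset E_\gamma(y_f)$. ∎

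Combining Lemmas 9 and 11, we obtain the main result of the paper.

**Theorem 3.** *Let (5) hold. Then, almost surely,*
$$\limsup_{t\to\infty}\frac{\ln|y(t)|}{\ln t}=\gamma_*\qquad\text{and}\qquad\dim E_\gamma(y)=d(\gamma)\quad\text{for all }\gamma<\gamma_*.$$

*Proof.* Cover $[q^n,q^{n+1}]$ by $O(q^n)$ unit intervals. By (20), for any $\gamma'$ and $p>0$, the expected number of those on which $\max|y|>q^{\gamma'n}$ is at most
$$Cq^{n(1+\Lambda(p)-\gamma'p)}.$$
If $\gamma'>\gamma_*$, the exponent is negative for some $p$. The Borel–Cantelli lemma shows that the upper limit is at most $\gamma_*$.

If $\gamma'<\gamma<\gamma_*$, contract these intervals by the factor $q^{-n}$. They cover every point of $E_\gamma(y)\cap[1,q]$ for infinitely many $n$. For $s>d(\gamma')$, the sum of the $s$th powers of their lengths has finite mean. Since $qE_\gamma(y)=E_\gamma(y)$, we get $\dim E_\gamma(y)\le d(\gamma')$. Letting $\gamma'\uparrow\gamma$ gives $\dim E_\gamma(y)\le d(\gamma)$.

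Conversely, let $0<s'<d(\gamma)$. Since $E_\gamma(y_{f+g})\subset E_\gamma(y_f)\cup E_\gamma(y_g)$, the set
$$\mathcal N=\{f\in X:\dim E_\gamma(y_f)<s'\}$$
is a linear subspace. It is determined by $\xi|_{[T,\infty)}$, and $y_f=y$ for $f=Y_T$. By Lemmas 9 and 11, for large $T$,
$$\mathsf P(\dim E_\gamma(y)\ge s'\mid\mathcal F_{T-4})\ge\delta_0\delta_1\quad\text{on }\{\sigma<T-4\}.$$
Let $T\to\infty$ along the integers. By Lévy's zero–one law, $\dim E_\gamma(y)\ge s'$ almost surely.

This proves the dimension formula for all rational $\gamma<\gamma_*$ simultaneously. Monotonicity of $E_\gamma$ and continuity of $d$ extend it to all $\gamma<\gamma_*$. In particular, these sets are nonempty, so the upper limit is at least $\gamma_*$. ∎

By strict convexity, $\Lambda(p)/p$ is strictly increasing, and it is less than $\gamma_*$ for small $p$. Hence $t^{-\gamma}y(t)\to0$ in probability for some $\gamma<\gamma_*$. In contrast with Theorem 1, the upper exponent of the trajectory is therefore always produced by rare peaks.

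## 6. The energy of damping

**Theorem 4.** *Let (5) hold. As $T\to\infty$, the energy (6) is bounded above and below by positive multiples of*
$$T^{1+\Lambda(2)}\ \text{ if }\Lambda(2)<-1,\qquad\frac1{\ln T}\ \text{ if }\Lambda(2)=-1,\qquad1\ \text{ if }\Lambda(2)>-1.$$

*Proof.* Let $1\le S<T/q$. Let $\chi$ equal $1$ on $[0,S]$, vanish on $[T/q,\infty)$, and be linear in $\ln t$ in between. The trajectory $\chi y$ is produced by the admissible control
$$\ell(\chi y)(t)=\chi'(t)y(t)+c_{\xi(t)}\big(\chi(t/q)-\chi(t)\big)y(t/q).\tag{24}$$
By (20),
$$\mathcal J_T\le C\Big(\ln\frac T{qS}\Big)^{-2}\int_S^Tt^{\Lambda(2)}dt.$$
The choices $S=T/q^2$ and $S=1$ give the upper bounds in the first two cases. The third follows because $\mathcal J_T$ does not increase with $T$.

For the lower bound, take an admissible control $u$ of finite expected energy and extend it by zero beyond $T$. Let $\tilde y$ be its trajectory and $\tilde Y_t=\tilde y(t+\cdot)$. Variation of constants on $[t,qt]$ gives
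$$\tilde Y_{qt}=K^t\tilde Y_t+U_t,\qquad\|U_t\|\le\int_t^{qt}e^{-\eta(qt-s)}|u(s)|\,ds,\quad t\ge1,$$
where $U_t$ is $\mathcal F_{qt}$-measurable. For $q^{-1}\le t<1$ put $U_t=\tilde Y_{qt}-Y_{qt}$. For these $t$, Gronwall's inequality gives $\|U_t\|\le C\|u\|_{L_2(0,q)}$. By Young's inequality,
$$\int_{1/q}^\infty\|U_t\|^2dt\le C\int_0^Tu^2(t)\,dt.\tag{25}$$

Let $n=\lceil\log_qT\rceil$ and $1\le t<q$. Since $\tilde y(q^nt)=0$,
$$-y(q^nt)=\sum_{k=0}^n\big(M_{n-k}^{q^kt}U_{q^{k-1}t}\big)(0).$$
Put $\lambda=\lambda(2)$. By Theorem 2, the mean square of the left-hand side is at least $\lambda^n/C$ for large $T$. Since $U_{q^{k-1}t}$ is $\mathcal F_{q^kt}$-measurable, (19) applies to each term on the right. Hence
$$C^{-1}\le\Big(\sum_{k=0}^n\lambda^{-k/2}\big(\mathsf E\|U_{q^{k-1}t}\|^2\big)^{1/2}\Big)^2\le\sum_{k=0}^n(q\lambda)^{-k}\cdot\sum_{k=0}^nq^k\,\mathsf E\|U_{q^{k-1}t}\|^2.$$
Integrating over $t\in[1,q)$ and using (25), we obtain
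$$\mathcal J_T\ge C^{-1}\Big(\sum_{k=0}^nq^{-k(1+\Lambda(2))}\Big)^{-1}.$$
This gives the lower bound in all three cases. ∎

It was noted in [4] that not knowing the scenario in advance makes damping more expensive. The last example shows that the ratio of the two expected costs can tend to infinity.

**Example 2.** Let $m=q=2$, $b_1=b_2=1$, $c_1=-4$, $c_2=-0.1$, $a_1=0.009$ and $a_2=0.001$. Then $\pi=(0.1,0.9)$. The operators $K_\omega$ preserve positivity, and $\mathsf EK_\omega\mathbf 1=0.49\cdot\mathbf 1$. By Lemma 6, $\lambda(1)=0.49$, so $\Lambda(1)<-1$. By Theorems 2 and 3, almost surely $y$ is integrable and tends to zero. Hence $y\in L_2(0,\infty)$ almost surely.

If $f\ge0$, $f\ge1$ on $[-3,0]$ and $\omega=1$ on $[-6,0]$, then $K_\omega f\ge4(1-e^{-3})$ on $[-3,0]$. Therefore
$$\lambda(2)\ge0.1\,e^{-0.054}\cdot16(1-e^{-3})^2>1.$$
So $\mathsf Ey^2(t)\to\infty$, and $\mathcal J_T$ is bounded away from zero by Theorem 4.

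Now suppose that the whole path $\xi$ is known in advance. One may then take the cheaper of two controls: damping on a fixed initial interval, whose cost is bounded by a nonrandom constant, and the control (24) with $S=T/q^2$. The second costs at most $C\int_{T/q^3}^Ty^2(t)\,dt$, which tends to zero almost surely. By dominated convergence, the least expected energy with a known path tends to zero.
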